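# A Trichotomy for Nash Regret Minimization in Zero-Sum Matrix Games under General Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row player repeatedly plays an unknown zero-sum matrix game against an adversary and wants to earn the value of the game. The cumulative shortfall is the Nash regret. Maiti, Jamieson and Ratliff found that it is polylogarithmic in the horizon $T$ under some forms of feedback and of order $\sqrt T$ under others.

We classify all finite feedback models in which the row player sees its own reward. In any semialgebraic class of games with unique equilibria, exactly three regimes can occur: $\log T$, $T^{1/3}$ and $\sqrt T$. The regime depends on whether the row player's optimal strategy can be identified from the feedback it receives against an optimal opponent, and on which rows it must play to do so. One algorithm attains all three rates against every adversary, and we prove matching lower bounds. The logarithmic upper bound carries an arbitrarily slowly growing factor, which we show cannot be removed in general.

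As applications, we determine exactly which noisy observations of the opponent suffice for the logarithmic rate, and we show that any fixed fee for these observations raises the rate to $T^{1/3}$. Finally, we show that infinitely many other exponents occur if equilibria need not be unique.

## 1 Introduction

Suppose that two firms compete for the same customers every week. Each firm knows its own revenue, but what it learns about its rival varies. It may see the rival's offer, hear an unreliable rumor about it, or have to buy a market report. How quickly can it secure the revenue that it could guarantee if it understood the market?

Maiti, Jamieson and Ratliff [15] showed that the answer depends sharply on such details. A player who observes the opponent's actions and noisy samples of the payoff matrix can achieve $O(\log^2T)$ regret. Algorithms that use only the matrix samples, or only the reward vector of the played column, suffer $\Omega(\sqrt T)$ on certain $2\times2$ games. Later work [11,17] settled further cases. This paper gives a criterion that applies to general feedback, and it reveals a third rate between the two known ones.

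### 1.1 Problem Setting

Fix $n$ rows, $m$ columns, a finite set $\mathcal O$ of signals, and a known reward function $r:\mathcal O\to[-1,1]$. A *game* $\theta=(P_{ij})$ assigns a distribution on $\mathcal O$ to each pair of actions. Its payoff matrix is $A_{ij}=\sum_oP_{ij}(o)r(o)$, and its value is $v$. We write $\Delta_n$ for the simplex, $e_i$ for a basis vector, and $\|\cdot\|$ for the Euclidean norm.

In round $t=1,\dots,T$, the row player chooses $x_t\in\Delta_n$. The adversary, who knows $\theta$, the history and $x_t$, chooses $y_t\in\Delta_m$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. The row player observes only $i_t$ and a signal $o_t\sim P_{i_tj_t}$, and earns $r_t=r(o_t)$. Its *Nash regret* is
$$R_T(\theta)=\sup_{\text{adversaries}}\ \mathbb E\sum_{t=1}^T\big(v-x_t^\top Ay_t\big).$$

The row player knows $T$ and a class $\Theta$ containing $\theta$. We make two assumptions.

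* $\Theta$ is *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. The class describes both the feedback model and any prior knowledge of the payoffs.
* Every game in $\Theta$ has a unique Nash equilibrium $(x^*,y^*)$, as in the main body of [15]. We drop this assumption only in Section 5.

Let $I$ and $J$ be the supports of $x^*$ and $y^*$. As in [15], bounds are instance-dependent: the game is fixed as $T$ grows, and constants may depend on it. We ask:

> *Which rates of Nash regret can occur, and what property of the feedback decides among them?*

### 1.2 Our Contributions

For $y\in\Delta_m$, let $\mu_i(y)=\sum_jy_jP_{ij}$ be the signal distribution on row $i$. The *signature* of a game is
$$s(\theta)=\big(\mu_1(y^*),\dots,\mu_n(y^*)\big).$$
It determines $Ay^*$, and therefore $v$ and $I$ (Appendix A). Against $y^*$, the part $s_I=(s_i)_{i\in I}$ can be sampled at no cost. Each sample of another row costs a constant.

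**Definition 1.** A game $\theta\in\Theta$ has

* *type $1/2$* if some game in $\Theta$ has the same signature and a different $x^*$;
* *type $1/3$* if it does not have type $1/2$, and $x^*$ takes infinitely many values on the games that are not of type $1/2$ and have the same $I$ and $s_I$ as $\theta$;
* *type $0$* otherwise.

Let $\Theta_\rho$ be the set of games of type $\rho$.

**Theorem 1 (Trichotomy).**

**(a)** *For every function $h(T)\to\infty$, there is one algorithm such that*
$$R_T(\theta)=\begin{cases}O(h(T)\log T)&\text{for every }\theta\in\Theta_0,\\ O(T^{1/3})&\text{for every }\theta\in\Theta_{1/3},\\ O(\sqrt T)&\text{for every }\theta\in\Theta_{1/2}.\end{cases}$$

**(b)** *If $\rho\in\{1/3,1/2\}$ and $\Theta_\rho$ is nonempty, every algorithm has $\limsup_TR_T(\theta)/T^\rho>0$ for some fixed $\theta\in\Theta_\rho$. If $x^*$ takes infinitely many values on $\Theta_0$, every algorithm has $\limsup_TR_T(\theta)/\log T>0$ for some fixed $\theta\in\Theta_0$.*

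The game in (b) must depend on the algorithm, since always playing $x^*(\theta)$ gives zero regret on $\theta$.

| Observed besides a $\pm1$ reward | Games | Rate |
|---|---|---|
| Nothing | Mixed equilibrium | $\sqrt T$ |
| A hint about $j_t$, drawn from $W_{j_t}$ | $(W_j)_{j\in J}$ linearly independent | $\log T$ |
| The same hint, for a fee | Independent, and mixed equilibrium | $T^{1/3}$ |
| The same hint, free or not | $(W_j)_{j\in J}$ linearly dependent | $\sqrt T$ |
| A noisy copy of $A$, but not $j_t$ | All | $\log T$ |
| A noisy copy of the played column, but not $j_t$ | Almost all, if $n\ge7$ | $\log T$ |

*Table 1: Consequences of Theorem 1. Logarithmic rates omit the factor $h(T)$.*

* In Section 2 we give the lower bounds and show that $h$ is needed.
* In Section 3 we present the algorithm.
* In Section 4 we derive Table 1.
* In Section 5 we show that every exponent $k/(2k+1)$ occurs once equilibria may be non-unique.

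### 1.3 Related Work

**Learning in Games.** The problem of earning the value of an unknown game goes back to Baños [4]. Exp3 [3] gives $O(\sqrt T)$ Nash regret, and O'Donoghue et al. [16] studied the case of observed opponent actions. In that case Maiti et al. [15] obtained $O(\log^2T)$ with full matrix feedback, and with bandit feedback for $2\times2$ games. Zhang [17] extended the bandit result to all matrices, including those with non-unique equilibria. With rewards alone, Ito et al. [11] obtained $O(\log T)$ for strict pure equilibria and gave a $\sqrt T$ lower bound for a game without one. Each of these results concerns a specific feedback model.

**General Feedback.** The classification of finite partial monitoring [5] is the model for Theorem 1. There the game is known and the criterion is minimax external regret, which gives the rates $0$, $\sqrt T$, $T^{2/3}$ and $T$. Graves and Lai [10] treat instance-dependent rates under general feedback, without an adversary. Imprecise bandits and robust decision making [12,2] use our benchmark in very general models, but study worst-case regret.

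**Techniques.** Taking small steps around an estimated equilibrium in doubling epochs is the idea of [15]. Shifting the comparator to obtain a negative regret term appears in [17]. Selecting the first plausible member of a countable list of closed sets is familiar from hypothesis testing [7].

## 2 Impossibility results

### 2.1 An adversary that punishes estimation error

Lower bounds for Nash regret face two obstacles. An adversary that departs from $y^*$ can be exploited, which makes regret negative. Its departures can also reveal the game. We use an adversary that responds in proportion to the row player's error.

**Lemma 1.** *For every game there are constants $\kappa_0,c>0$ and an affine map $z:\Delta_n\to\mathbb R^m$ with the following property. For $0<\kappa\le\kappa_0$ and $x\in\Delta_n$, the vector $y=y^*+\kappa z(x)$ is a strategy supported on $J$, satisfies $y\ge y^*/2$, and gives*
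$$v-x^\top Ay\ \ge\ \kappa\|x-x^*\|^2+c\sum_{i\notin I}x_i.\tag{1}$$

We call $y_t=y^*+\kappa z(x_t)$ the *$\kappa$-adversary*. Against it, the row player must estimate $x^*$ under squared loss and pay for each sample outside $I$.

### 2.2 The three lower bounds

Three choices of $\kappa$ give Theorem 1(b).

For type $1/2$, take $\kappa=T^{-1/2}$. Two games with equal signatures then cannot be reliably distinguished, and the regret is of order $\kappa T$.

For type $0$, take $\kappa$ constant. The squared estimation error in round $t$ is at least of order $1/t$, and these errors sum to $\log T$.

For type $1/3$, consider a curve of games along which $x^*$ moves while $s_I$ stays fixed. A sample from a row in $I$ carries information $O(\kappa^2)$. An algorithm with regret $R$ takes $O(R)$ other samples. Hence $R\gtrsim\kappa T/(\kappa^2T+R)$, and $\kappa=T^{-1/3}$ gives $R\gtrsim T^{1/3}$.

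Appendix B contains the proofs.

### 2.3 The slowly growing factor is needed

**Proposition 1.** *There is a class with $\Theta=\Theta_0$ for which no algorithm has $R_T(\theta)=O(\log T)$ for every $\theta\in\Theta$.*

## 3 Algorithm for the three rates

The algorithm alternates between two phases. A short *burn-in phase* estimates the signal distributions of all rows. It selects a set of candidate signatures and a target reward. In the *second phase*, a procedure specialized to that set, called a tracker, plays for as long as it meets the target.

The adversary can mislead the burn-in phase by departing from $y^*$. Doing so lifts the target to $v$ or above, so a wrong tracker is stopped before it loses much.

The algorithm has an integer parameter $K\ge\max\{n,2\}$. For $T\ge3$, set
$$a=K^{-2},\qquad b=K^9\log T,\qquad \tau=\lceil K^{12}\log T\rceil .$$
Constants in $O(\cdot)$ depend on $\Theta$ and $\theta$, but not on $K$, $T$ or the adversary. Lemmas 3 and 4 hold for all $K\ge K_0(\Theta,\theta)$. The lemmas of this section are proved in Appendix C.

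### 3.1 Covering the signatures

The type of a game depends only on its signature. For a signature $s$ of type $0$ or $1/3$, let $f(s)$ be the corresponding $x^*$. For type $1/2$, let $f(s)$ be uniform on $I$. The map $f$ may be discontinuous, but it is regular on suitable pieces.

**Lemma 2.** *The set $s(\Theta)$ is a countable union of nonempty compact sets $Z_1,Z_2,\dots$ such that all signatures in $Z_k$ have the same type $\rho_k$ and support $I_k$, and $f$ is Lipschitz on $Z_k$. If $\rho_k=0$, then on $Z_k$ the map $f$ is a Lipschitz function of $s_{I_k}$ alone.*

Fix such a list, and let $k^*$ be the least index with $s(\theta)\in Z_{k^*}$.

### 3.2 Subroutine

For $S\subseteq[n]$, let $Q_S$ be the set of distributions on $S$ that give each row of $S$ probability at least $K^{-3}$.

> **Algorithm 1: Ascend$(S,p,N,\eta,\zeta)$**, for $p\in Q_S$ and $0\le\zeta\le1/2$
>
> Set $q_1=p$. For $t=1,\dots,N$:
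> 1. Play $x_t=(1-\zeta)q_t+\zeta\mathbf 1/n$.
> 2. Set $\hat g_{t,i}=1-(1-r_t)\mathbb 1\{i_t=i\}/x_{t,i}$ for $i\in S$.
> 3. Set $q_{t+1}=\arg\max_{q\in Q_S}\{\eta\langle q,\hat g_t\rangle-\mathrm{KL}(q\|q_t)\}$.
>
> Return $\hat\mu_i=\frac1N\sum_t\mathbb 1\{i_t=i\}\,e_{o_t}/x_{t,i}$ for each $i\in S$, and for every row if $\zeta>0$.

### 3.3 Second Phase: Invoking the subroutine in doubling epochs

> **Algorithm 2: Tracker $k$**, with $S=I_k$ and $\rho=\rho_k$
>
> Let $p_0$ be uniform on $S$. For $\ell=0,1,\dots$:
> 1. Set $N_\ell=2^\ell$ and $\gamma_\ell=K^3+N_\ell^\rho$. Set $\zeta_\ell=N_\ell^{-2/3}/2$ if $\rho=1/3$, and $\zeta_\ell=0$ otherwise.
> 2. Obtain $\hat\mu$ from Ascend$(S,p_\ell,N_\ell,\gamma_\ell/N_\ell,\zeta_\ell)$.
> 3. Find $s'\in Z_k$ closest to $\hat\mu$ on the returned rows.
> 4. Set $p_{\ell+1}=f(s')$ if this lies in $Q_S$, and $p_{\ell+1}=p_0$ otherwise.

The adversary can bias $\hat\mu$, and so $p_{\ell+1}$. A bias of size $D$ adds regret of order $N_\ell D^2/\gamma_\ell$ in the next epoch. Creating that bias gives the row player a surplus of order $N_\ell D^2$ in the current epoch, and the surplus is larger.

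**Lemma 3.** *Run tracker $k^*$ for epochs $0,\dots,\lfloor\log_2T\rfloor$ against any adversary, and let $\rho$ be the type of $\theta$.*

*(a) Its expected regret is at most $O(K^3\log T+T^\rho)$.*

*(b) With probability at least $1-1/T$, we have $\sum_{t'\le t}(v-r_{t'})\le at+b$ for all $t\le T$.*

### 3.4 Burn-in Phase and the complete algorithm

> **Algorithm 3**
>
> Repeat until $T$ rounds have been played:
> 1. *(Burn-in.)* Obtain $\hat\mu$ from Ascend$([n],\mathbf 1/n,\tau,K^{-6},0)$.
> 2. Set the target $w=\max_i\langle\hat\mu_i,r\rangle-3a$.
> 3. Select the least $k\le K$ with $\operatorname{dist}(\hat\mu,Z_k)\le1/K$. If there is none, return to step 1.
> 4. *(Second phase.)* Start tracker $k$, or resume it where it was paused. Before each round, compute $\sum(w-r_t)$ over all rounds that this tracker has ever played. If the sum exceeds $b$, pause the tracker and return to step 1.

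**Lemma 4.** *Let $\bar y$ be the average of $y_t$ over a complete burn-in, and let $G=\max_i(A\bar y)_i-v$. Conditionally on the past, the following hold with probability $1-O(T^{-2})$.*

*(i) If $G\ge a$, then $\sum(v-r_t)\le0$ over the burn-in.*

*(ii) If $G<a$, then $w\le v-a$.*

*(iii) If $w<v$, then $k^*$ is selected.*

**Proof of Theorem 1(a).** Whether a round belongs to tracker $k^*$ is decided before that round. On its own clock, this tracker therefore faces an adaptive adversary. For the analysis, continue it after round $T$ against $y^*$ until it completes epoch $\lfloor\log_2T\rfloor$. The added rounds have nonnegative expected regret. By Lemma 3(a), its real rounds contribute at most $O(K^3\log T+T^\rho)$.

With probability $1-O(1/T)$, Lemma 3(b) holds and Lemma 4 holds for every complete burn-in. On this event we bound $\sum(v-r_t)$ over all other rounds.

By (iii), a tracker $k\ne k^*$ runs only when $w\ge v$. It passed the test in step 4 just before its last round, so it contributes at most $b+2$ in total. There are at most $K$ such trackers.

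By (i), a complete burn-in with $G\ge a$ contributes at most zero. If $G<a$, then by (ii) and (iii) tracker $k^*$ runs with $w\le v-a$. By Lemma 3(b) it is never paused again. So only the last burn-in can contribute a positive amount, and this is at most $2\tau$.

Off the event, these rounds contribute at most $2T$. Altogether,
$$R_T(\theta)=O(K^{12}\log T+T^\rho).$$
Take $K=\max\{n,2,\lfloor\min(h(T),\log T)^{1/12}\rfloor\}$, which exceeds $K_0$ for large $T$. ∎

**Remark 1:** Theorem 1 concerns statistical rates. Its constants are not uniform over $\Theta$, and we do not claim that the sets $Z_k$ can be computed efficiently.

## 4 Consequences for specific feedback models

In this section $A$ ranges over all matrices in $(-1,1)^{n\times m}$ with a unique equilibrium. Rewards are $\pm1$ with mean $A_{i_tj_t}$. The proofs are in Appendix D.

### 4.1 Noisy and costly observations of the opponent

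Let $W$ be a stochastic matrix with $m$ rows. A *hint* is a draw from $W_{j_t}$, independent of the reward given the actions. The identity matrix gives the bandit model of [15,17]. A matrix with equal rows gives the reward-only model of [11].

With *free hints*, the row player sees a hint in every round. With *paid hints*, each row has a second copy that shows the hint and subtracts a fixed positive fee from the reward. We rescale rewards to $[-1,1]$.

**Corollary 1.** *If the rows $(W_j)_{j\in J}$ are linearly dependent, the game has type $1/2$ in both models. If they are independent, then:*

* *with free hints, the game has type $0$;*
* *with paid hints, it has type $1/3$ if $|J|\ge2$ and type $0$ if $|J|=1$.*

Since $|J|\le n$, a generic free hint with $n$ possible values suffices for the logarithmic rate, however many actions the opponent has.

### 4.2 Feedback that does not name the opponent's action

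If the signal contains the reward and an unbiased $\pm1$ sample of the whole matrix, then $s_I$ determines $A$. Every game then has type $0$. The lower bound of [15] for action-ignorant algorithms thus relies on their ignoring their own rewards as well.

Now let the signal contain a vector of independent $\pm1$ variables with means $A_{1j_t},\dots,A_{nj_t}$, whose $i_t$-th entry is the reward. These are the observations available to the myopic algorithms of [15].

**Corollary 2.** *In this model, if $n\ge7$, then for every $m$ almost every game has type $0$.*

## 5 Games with non-unique Nash equilibria

Uniqueness cannot be removed from Theorem 1, even for the column player alone.

**Theorem 2.** *For every integer $k\ge1$ there is a semialgebraic class of two-row games, each with a unique $x^*$, with the following properties. Some algorithm has $R_T=O(T^{k/(2k+1)})$ on every game in the class. No algorithm has $R_T=o(T^{k/(2k+1)})$ on every game in the class.*

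When $y^*$ is not unique, a game has a whole polytope of signatures. In Appendix E we construct games whose optimal row strategies differ by $\delta$ while their polytopes are only about $\delta^{2k+1}$ apart.

## 6 Conclusion & Future Works

For games with unique equilibria, the rate of Nash regret against all adversaries is determined by the feedback against one of them, the equilibrium strategy $y^*$. That feedback gives rise to exactly three regimes.

Three questions remain open. Which exponents occur for non-unique equilibria, beyond those of Theorem 2? What replaces the trichotomy when the row player cannot see its own reward? For which classes can $h(T)$ be replaced by a constant?

# Appendix

## A Technical results

We use the following facts from [6]. If the equilibrium is unique, then $|I|=|J|$. Moreover $(Ay^*)_i\le v$, with equality exactly on $I$, and $(A^\top x^*)_j\ge v$, with equality exactly on $J$. The matrices with a unique equilibrium form an open dense set. Its complement is semialgebraic and hence has measure zero.

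We also use standard facts about semialgebraic sets [8].

* Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. This covers $x^*$, $y^*$, $s$, $f$ and each $\Theta_\rho$.
* An infinite semialgebraic subset of $\mathbb R$ contains an interval.
* A semialgebraic surjection has a semialgebraic right inverse.
* The domain of a semialgebraic map splits into finitely many $C^1$ submanifolds on each of which the map is $C^1$.

**Lemma 5.** *Let $D(y)=\max_{i\in I}(Ay)_i-v$.*

*(a) There is $H$ such that $D(y)\ge0$ and $\|\mu(y)-s(\theta)\|\le HD(y)$ for all $y\in\Delta_m$.*

*(b) The map $z\mapsto(Az)_I$ is a bijection from the vectors supported on $J$ with sum zero to the vectors in $\mathbb R^I$ orthogonal to $x^*_I$.*

*(c) The only $x\in\mathbb R^I$ with sum one and $x^\top A_{IJ}=v\mathbf 1^\top$ is $x^*_I$.*

*Proof.* (a) We have $D(y)\ge x^{*\top}Ay-v\ge0$. If $D(y)=0$, then $(1-\varepsilon)y^*+\varepsilon y$ is optimal for small $\varepsilon>0$, so $y=y^*$. Split $\Delta_m$ into finitely many polytopes on which $D$ is affine. For large $H$ the inequality holds at all their vertices. Its left side is convex, so it holds everywhere.

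(b) The image is orthogonal to $x_I^*$ because $A^\top x^*$ is constant on $J$. If $(Az)_I=0$, then $D(y^*+\varepsilon z)=0$ for small $\varepsilon$, so $z=0$. Both spaces have dimension $|I|-1$.

(c) Such an $x$ is orthogonal to the image in (b), so it is a multiple of $x^*_I$. ∎

Below, the *history* consists of the row player's random seed and its observations.

**Lemma 6.** *Suppose that in each of two games $\theta,\theta'$ an adversary forces regret at least $\kappa$ times the squared distance from $x_t$ to that game's optimal strategy, in every round. Let $\mathbb P,\mathbb P'$ be the laws of the history. Then*
$$R_T(\theta)+R_T(\theta')\ge\tfrac14\kappa T\,\|x^*(\theta)-x^*(\theta')\|^2e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

*Proof.* The two squared distances sum to at least $\frac12\|x^*(\theta)-x^*(\theta')\|^2$. Integrate against $\min(d\mathbb P,d\mathbb P')$. This measure has mass at least $\frac12e^{-\mathrm{KL}}$ by the Bretagnolle–Huber inequality [14]. ∎

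**Lemma 7.** *Let $\alpha\mapsto\theta_\alpha$ be continuous on a compact interval $U$, and suppose $\limsup_TR_T(\theta_\alpha)/F(T)<\varepsilon$ for all $\alpha\in U$. Then there are $T_0$ and a nondegenerate interval $U'\subseteq U$ on which $R_T(\theta_\alpha)\le\varepsilon F(T)$ for all $T\ge T_0$.*

*Proof.* For a fixed rule of the adversary, expected regret is continuous in the game. Hence $R_T$ is lower semicontinuous. The sets $\{\alpha:R_T(\theta_\alpha)\le\varepsilon F(T)\text{ for all }T\ge T_0\}$ are therefore closed, and they cover $U$. By Baire's theorem, one contains an interval. ∎

## B Proofs of the impossibility results

### B.1 Proof of Lemma 1

Put $d=x^*-x$ and $\omega=\sum_{i\notin I}x_i$. By Lemma 5(b), there is a unique $z=z(x)$, supported on $J$ with sum zero, such that
$$(Az)_I=d_I-\langle x^*,d\rangle\mathbf 1.$$
It is affine in $x$, so $y=y^*+\kappa z\ge y^*/2$ for small $\kappa$, uniformly in $x$. Since $y$ is supported on $J$,
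$$v-x^\top Ay=d^\top Ay^*+\kappa\,d^\top Az.$$
Let $g=\min_{i\notin I}(v-(Ay^*)_i)>0$, with $g=1$ if $I=[n]$. Then $d^\top Ay^*\ge g\omega$. Since $\sum_{i\in I}d_i=\omega$ and $\|d_I\|^2\ge\|d\|^2-\omega$,
$$d^\top Az=\|d_I\|^2-\langle x^*,d\rangle\omega-\sum_{i\notin I}x_i(Az)_i\ \ge\ \|d\|^2-(2+\|z\|_1)\omega.$$
For small $\kappa_0$ this gives (1) with $c=g/2$. ∎

### B.2 Proof of Theorem 1(b)

Against the $\kappa$-adversary, the signal on row $i$ has distribution
$$s_i(\theta)+\kappa\sum_jz_j(x_t)P_{ij}.\tag{2}$$
This distribution has the same support as $s_i(\theta)$ and is at least $s_i(\theta)/2$.

**Type $1/2$.** Take two games with equal signatures and different $x^*$. Both lie in $\Theta_{1/2}$. Their distributions (2) differ by $O(\kappa)$, so their $\chi^2$ divergence is $O(\kappa^2)$. With $\kappa=T^{-1/2}$, the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')=O(1)$. By Lemma 6, the two regrets sum to $\Omega(\sqrt T)$.

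**A curve of games.** Let $\Theta'\subseteq\Theta$ be a semialgebraic set on which $x^*$ takes infinitely many values. Split it according to $I$, $J$ and the set of vanishing probabilities $P_{ij}(o)$. On one of these finitely many parts, some coordinate $x^*_{i_0}$ takes all values in an interval. Choose a semialgebraic right inverse and shrink the interval. This gives games $\theta_\alpha\in\Theta'$, indexed by a compact interval $U$, such that:

* $x^*_{i_0}(\theta_\alpha)=\alpha$;
* $I$, $J$ and the vanishing probabilities do not depend on $\alpha$;
* $P_{ij}$, $y^*$ and the coefficients of $z$ are $C^1$ in $\alpha$.

By compactness, the constants of Lemma 1 can be chosen uniformly on $U$. Each probability in (2) is either identically zero or bounded away from zero.

Suppose that $R_T(\theta_\alpha)=o(F(T))$ for all $\alpha\in U$. Fix $\varepsilon\in(0,1)$ and take $U'$ from Lemma 7. Let $\pi$ be a $C^1$ density on $U'$ that vanishes at the endpoints and has $\mathcal I_\pi=\int(\pi')^2/\pi<\infty$. Let $\mathcal I_t(\alpha)$ be the Fisher information of the history before round $t$. It is the expected sum of the conditional informations of the signals.

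The van Trees inequality [9] states that any estimator of $\alpha$ from this history has mean squared error at least $1/(\mathcal I_\pi+\int\mathcal I_t\,d\pi)$ under $\pi$. Apply it to $x_{t,i_0}$ and use (1). For large $T$,
$$\varepsilon F(T)\ \ge\ \kappa\sum_{t=1}^T\frac1{\mathcal I_\pi+\sup_{U'}\mathcal I_t}.\tag{3}$$
The constants $C,C'$ below do not depend on $\varepsilon$ or $U'$.

**Type $0$.** Take $\Theta'=\Theta_0$, $F(T)=\log T$ and $\kappa=\kappa_0$. The derivative of (2) in $\alpha$ is bounded, so $\mathcal I_t\le Ct$. Letting $T\to\infty$ in (3) gives $\varepsilon\ge\kappa_0/C$, which is false for small $\varepsilon$.

**Type $1/3$.** Fix $\theta\in\Theta_{1/3}$. Let $\Theta'$ consist of the games not of type $1/2$ that share its $I$ and $s_I$. Then $\Theta'\subseteq\Theta_{1/3}$, and $x^*$ takes infinitely many values on it. Take $F(T)=T^{1/3}$ and $\kappa=T^{-1/3}$.

For $i\in I$, the first term of (2) is constant in $\alpha$, so the derivative of (2) is $O(\kappa)$. By (1), the expected number of plays outside $I$ is at most $R_T(\theta_\alpha)/c$. Hence on $U'$,
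$$\mathcal I_t\le C\big(\kappa^2T+T^{1/3}/c\big)\le C'T^{1/3}.$$
Now (3) gives $\varepsilon T^{1/3}\ge T^{2/3}/(\mathcal I_\pi+C'T^{1/3})$. Thus $\varepsilon\ge1/C'$, which is false for small $\varepsilon$. ∎

### B.3 Proof of Proposition 1

Use $\pm1$ rewards with means
$$A=\begin{bmatrix}1/2&0\\0&1/2\end{bmatrix},\qquad A'=\begin{bmatrix}3/4&-1/4\\0&1/2\end{bmatrix}.$$
Both matrices have $y^*=(1/2,1/2)$ and $v=1/4$. Their values of $x_1^*$ are $1/2$ and $1/3$. Add a third row that always pays $-1$ and shows a coin toss. Let $\theta_0$ use $A$ and a fair coin. For $\alpha\in(0,1/4]$, let $\theta_\alpha$ use $A'$ and a coin with heads probability $1/2+\alpha$. The signatures are distinct and $x^*$ takes two values, so every game has type $0$.

Suppose $R_T(\theta_0)\le M\log T$ for large $T$, and use the $T^{-1/2}$-adversaries. By (1), the third row is played $O(M\log T)$ times in expectation under $\theta_0$. So
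$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\le C+C\alpha^2M\log T,$$
with $C$ independent of $\alpha$. Fix $\alpha$ with $C\alpha^2M\le1/4$. Lemma 6 then gives $R_T(\theta_\alpha)=\Omega(T^{1/4})$. ∎

## C Analysis of the algorithm

### C.1 Proof of Lemma 2

The domain of a semialgebraic map is a countable union of compact sets on which the map is Lipschitz. To see this, cover each $C^1$ submanifold in its decomposition by countably many small closed coordinate balls. Split $s(\Theta)$ by type and support. Applying this observation to $f$ handles types $1/3$ and $1/2$.

Let $\Sigma$ be the set of type-$0$ signatures with support $I$. For each $\sigma$, the set $\{f(s):s\in\Sigma,\ s_I=\sigma\}$ is finite by Definition 1. Let $f_l(\sigma)$ be its $l$-th element in lexicographic order, where this exists. Each $f_l$ is semialgebraic, so its domain is a countable union of compact sets $C'$ on which it is Lipschitz.

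The semialgebraic set $\{s\in\Sigma:f(s)=f_l(s_I)\}$ is a countable union of compact sets $C$. The nonempty sets $\{s\in C:s_I\in C'\}$, over all $l$, $C$ and $C'$, cover $\Sigma$ and have the required property. ∎

### C.2 Analysis of the subroutine

Let $g_t=Ay_t$ and $V_t=\sum_{i\in S}q_{t,i}(1-\hat g_{t,i})^2$. Write $\mathbb E_t$ for expectation given the past, $x_t$ and $y_t$. On $S$ we have $x_{t,i}\ge q_{t,i}/2\ge K^{-3}/2$. Hence, on these coordinates,
$$\mathbb E_t\hat g_t=g_t,\quad \|\hat g_t\|=O(K^3),\quad \mathbb E_t\|\hat g_t-g_t\|^2\le8nK^3,\quad V_t\le16K^3,\quad\mathbb E_tV_t\le8n.$$

For every $u\in Q_S$ and every initial segment of a run, the standard mirror descent bound holds pathwise:
$$\sum_t\langle u-q_t,\hat g_t\rangle\le\frac{\mathrm{KL}(u\|p)}\eta+\frac\eta2\sum_tV_t.\tag{4}$$
Indeed, let $\tilde q_i\propto q_{t,i}e^{-\eta(1-\hat g_{t,i})}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
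$$\mathrm{KL}(u\|q_t)-\mathrm{KL}(u\|\tilde q)\ge\eta\langle u-q_t,\hat g_t\rangle-\eta^2V_t/2.$$
The point $q_{t+1}$ is the KL projection of $\tilde q$ onto $Q_S$, so $\mathrm{KL}(u\|q_{t+1})\le\mathrm{KL}(u\|\tilde q)$. Summing gives (4).

### C.3 Proof of Lemma 3

Here $S=I$. By compactness, the coordinates of $f$ on $I$ are bounded below on $Z_{k^*}$. For large $K$, step 4 of the tracker therefore always sets $p_{\ell+1}=f(s')$. Bounding KL by $\chi^2$ also gives $\mathrm{KL}(u\|p_\ell)=O(\|u-p_\ell\|^2)$ for $u\in Q_I$.

**Part (a).** Fix an epoch and omit its index. Let $\bar y$ be the average of $y_t$ in the epoch, and let $D=D(\bar y)\in[0,2]$ be attained at row $i^\circ\in I$. Define
$$u=x^*+\tfrac D4(e_{i^\circ}-x^*).$$
Since $u\ge x^*/2$, we have $u\in Q_I$ for large $K$. Also $\|u-x^*\|\le D/2$ and $u^\top A\bar y\ge v+D^2/4$. With $M=\sum_t(g_t-\hat g_t)_I$, it follows that
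$$\sum_t(v-\langle q_t,g_t\rangle)\le-\frac{ND^2}4+\sum_t\langle u-q_t,\hat g_t\rangle+\sum_t\langle x^*-q_t,g_t-\hat g_t\rangle+\langle u-x^*,M\rangle.$$

The first sum on the right is bounded by (4), which applies to the random $u$ because it holds pathwise. The second sum has mean zero. The last term is at most $ND^2/8+\|M\|^2/(2N)$, and $\mathbb E\|M\|^2\le8nK^3N$. Playing $x_t$ in place of $q_t$ costs at most $2\zeta N\le\gamma$. So the expected regret of epoch $\ell$ is at most
$$C\frac{N_\ell}{\gamma_\ell}\mathbb E\|p_\ell-x^*\|^2-\Big(\frac18-\frac C{K^3}\Big)N_\ell\,\mathbb ED_\ell^2+C\gamma_\ell.\tag{5}$$

We claim that
$$\frac{N_{\ell+1}}{\gamma_{\ell+1}}\mathbb E\|p_{\ell+1}-x^*\|^2\le\frac C{K^3}N_\ell\,\mathbb ED_\ell^2+CN_\ell^\rho.\tag{6}$$
For $\rho=1/2$ this is immediate, since the squared distance is at most $2$.

For the other types, $x^*=f(s)$ with $s=s(\theta)\in Z_{k^*}$. Let $L$ be the Lipschitz constant from Lemma 2, and measure signatures on the returned rows. By the choice of $s'$ and Lemma 5(a),
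$$\|p_{\ell+1}-x^*\|\le L\|s'-s\|\le2L\|\hat\mu-s\|\le2LHD_\ell+2L\|\hat\mu-\mu(\bar y)\|.$$
The difference $\hat\mu_i-\mu_i(\bar y)$ is an average of $N_\ell$ martingale differences with conditional second moments at most $1/x_{t,i}$. Its mean square is $O(K^3/N_\ell)$ for $\rho=0$. For $\rho=1/3$ it is $O(1/(\zeta_\ell N_\ell))=O(N_\ell^{-1/3})$. Multiplying by $N_{\ell+1}/\gamma_{\ell+1}$ proves (6) in both cases.

Insert (6) into (5) and sum over the epochs. For large $K$, the total coefficient of each $\mathbb ED_\ell^2$ is negative. What remains is $O(\sum_\ell\gamma_\ell)=O(K^3\log T+T^\rho)$.

**Part (b).** Since $v\le\langle x^*,g_t\rangle$,
$$v-r_t\le\langle x^*-q_t,\hat g_t\rangle+\langle q_t-x_t,g_t\rangle+\psi_t,$$
where $\psi_t=\langle x^*-q_t,g_t-\hat g_t\rangle+\langle x_t,g_t\rangle-r_t$ is a martingale difference of size $O(K^3)$.

By (4), the first two terms sum to at most $O(N_\ell/K^3+K^3\gamma_\ell)$ over any initial segment of epoch $\ell$. The epochs begun by time $t$ have total length at most $2t$. Apply Azuma's inequality to $\psi$ and take a union bound over $t\le T$. With probability at least $1-1/T$, for all $t\le T$,
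$$\sum_{t'\le t}(v-r_{t'})\le C\Big(\frac t{K^3}+K^6\log T+K^3\sqrt{t\log T}\Big).$$
We have $CK^3\sqrt{t\log T}\le at/2+O(K^8\log T)$. For large $K$, the right side is therefore at most $at+b$. ∎

### C.4 Proof of Lemma 4

Apply Azuma's inequality to each coordinate of $\hat\mu-\mu(\bar y)$ and of $\tau^{-1}\sum_t(\hat g_t-g_t)$. With probability $1-O(T^{-2})$, all of them are $O(K^3\sqrt{\log T/\tau})=O(K^{-3})$. Assume this event.

Since $\zeta=0$, we have $\langle q_t,\hat g_t\rangle=r_t$. Let $i$ be a best response to $\bar y$, and apply (4) with $u=(1-nK^{-3})e_i+K^{-3}\mathbf 1$. This gives
$$\sum_t(v-r_t)\le-\tau G+K^6\log n+O(\tau K^{-3})\le\tau(a-G)$$
for large $K$, which proves (i).

The estimate $\max_i\langle\hat\mu_i,r\rangle$ is within $a$ of $v+G$. Hence $v+G-4a\le w\le v+G-2a$, which proves (ii).

If $w<v$, then $D(\bar y)\le G<4a$. By Lemma 5(a),
$$\|\hat\mu-s(\theta)\|\le4HK^{-2}+O(K^{-3})\le1/K.$$
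For large $K$ we have $k^*\le K$, and each of the compact sets $Z_1,\dots,Z_{k^*-1}$ is farther than $2/K$ from $s(\theta)$. So $k^*$ is selected, which proves (iii). ∎

## D Proofs for specific feedback models

### D.1 Proof of Corollary 1

Paid rows are strictly dominated, so they do not change the equilibrium. If $|J|=1$, then $I$ determines $x^*$ and the type is $0$. Assume $|J|\ge2$.

**Recovering $x^*$.** The joint laws of reward and hint on the rows in $I$ determine
$$B=A_{IJ}\operatorname{diag}(y^*_J)W_J\qquad\text{and}\qquad\nu=y_J^{*\top}W_J.$$
For $x\in\mathbb R^I$,
$$x^\top B-v\nu=(x^\top A_{IJ}-v\mathbf 1^\top)\operatorname{diag}(y_J^*)W_J.$$
So $x^*_I$ always solves $x^\top B=v\nu$. If the rows of $W_J$ are independent, it is the only solution with sum one, by Lemma 5(c).

With free hints, every game with the same $I$ and $s_I$ then has the same $x^*$, so the type is $0$. With paid hints, $B$ and $\nu$ are read from the paid rows, so the type is not $1/2$.

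**Perturbing the game.** Fix $i\in I$ and a nonzero $\lambda\in\mathbb R^J$ with sum zero. Obtain $A^\varepsilon$ by adding $\varepsilon\lambda_j/y_j^*$ to $A_{ij}$ for each $j\in J$. Then $A^\varepsilon y^*=Ay^*$.

For small $\varepsilon$, the matrix $A^\varepsilon$ has a unique equilibrium $(x^\varepsilon,y^\varepsilon)$ close to $(x^*,y^*)$. By the strict inequalities in Appendix A, its supports are $I$ and $J$. The vector $(A^\varepsilon(y^\varepsilon-y^*))_I$ is constant and orthogonal to $x_I^\varepsilon$, so it is zero. Lemma 5(b) gives $y^\varepsilon=y^*$, and the value is still $v$.

The strategies $x^\varepsilon$ are pairwise distinct. Indeed, $x^\varepsilon=x^{\varepsilon'}$ would imply $(\varepsilon-\varepsilon')x_i^\varepsilon\lambda=0$.

If the rows of $W_J$ are dependent, choose $\lambda\ne0$ with $\lambda^\top W_J=0$. It has sum zero because $W$ is stochastic. The whole signature is then unchanged, so the type is $1/2$.

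If the rows are independent and hints are paid, choose any $\lambda$. The games $A^\varepsilon$ are not of type $1/2$, and they share $I$ and $s_I$. So the type is $1/3$. ∎

### D.2 Proof of Corollary 2

We follow the use of Kruskal's theorem in [1]. The *Kruskal rank* of a matrix is the largest $l$ such that any $l$ of its columns are independent. Suppose a three-way tensor is a sum of $k$ rank-one terms, and the Kruskal ranks of its three factor matrices sum to at least $2k+2$. Then every decomposition into $k$ rank-one terms has the same terms, up to order [13].

Let $k=|I|\ge2$, since the case $k=1$ is immediate. Against $y^*$, the observed vector is a mixture of $k$ product distributions. Split its coordinates into two groups of size $\lceil\log_2n\rceil$ and a nonempty third group. This is possible for $n\ge7$.

The first two factor matrices have rank $k$ for almost every $A$. Indeed, one of their $k\times k$ minors is a nonzero polynomial in $A$, as is seen by taking the components to be distinct point masses. The third has Kruskal rank at least $2$ when the entries of $A$ are distinct. There are finitely many choices of $J$, so Kruskal's condition holds for almost every $A$.

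Any game with the same $I$ and $s_I$ gives another decomposition into $k$ terms. Its equilibrium columns are therefore those of $A$, up to order. By Lemma 5(c) it has the same $x^*$, so $A$ has type $0$. ∎

## E Non-unique equilibria (Proof of Theorem 2)

**The games.** Let $d=2k+1$ and $\alpha\in[1/3,2/3]$. For $\xi\in[-\varepsilon,\varepsilon]^k$ and a polynomial $g(X)$, define
$$L_{\alpha,\xi}\,g=g(\alpha)+\sum_{l=1}^k\xi_lg^{(l)}(\alpha),\qquad\Phi(\alpha,\xi)=(L_{\alpha,\xi}X^l)_{l=1}^d.$$
Fix $\varepsilon>0$ so small that all coordinates of $\Phi$ lie in $[-3/4,3/4]$.

The columns of $\theta_\alpha$ are the pairs $(\sigma,\xi)\in\{\pm1\}\times\{\pm\varepsilon\}^k$. The reward is $\pm1$, with mean $\sigma(1-\alpha)/2$ on row 1 and $-\sigma\alpha/2$ on row 2. Independently, the signal shows a uniform index $l\in[d]$ and a $\pm1$ coin with mean $\Phi_l(\alpha,\xi)$.

A strategy $x$ earns $\sigma(x_1-\alpha)/2$. Hence $v=0$, and $x^*=(\alpha,1-\alpha)$ is unique.

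**Separation.** Let $\alpha'=\alpha+\delta$ with $\delta>0$. We claim that
$$c\,\delta^d\le\min_{\xi,\xi'}\|\Phi(\alpha,\xi)-\Phi(\alpha',\xi')\|\le C\delta^d,\tag{7}$$
where the upper bound is for small $\delta$ and the constants depend only on $k$.

For the lower bound, take $g$ with $g(0)=0$ and $g'=(X-\alpha)^k(\alpha'-X)^k$. It has degree $d$ and bounded coefficients. Its derivatives of orders $1,\dots,k$ vanish at $\alpha$ and $\alpha'$. So $L_{\alpha',\xi'}g-L_{\alpha,\xi}g=g(\alpha')-g(\alpha)$, which is a positive constant times $\delta^d$.

For the upper bound, Hermite interpolation of $g'$ at the two endpoints gives constants $b_l,b_l'$ such that, whenever $\deg g\le2k$,
$$g(\alpha')-g(\alpha)=\sum_{l=1}^k\delta^l\big(b_lg^{(l)}(\alpha)+b_l'g^{(l)}(\alpha')\big).$$
Take $\xi_l=b_l\delta^l$ and $\xi_l'=-b_l'\delta^l$. The two functionals then agree up to degree $2k$. Their difference on $X^d$ equals their difference on $(X-\alpha)^d$, which is $O(\delta^d)$. This proves (7).

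**Upper bound.** Run Ascend on both rows in epochs of length $N=1,2,4,\dots$, with $K=2$, $\zeta=0$ and $\eta=N^{-1/2-1/(2d)}$. After an epoch, let $\hat\Phi_l$ be $d/N$ times the sum of the coins with index $l$. Since $\Phi$ is affine in $\xi$,
$$\mathbb E\|\hat\Phi-\Phi(\alpha,\bar\xi)\|^2=O(1/N),$$
where $\bar\xi$ is the mean of $\xi$ under the adversary's average strategy.

Choose $(\hat\alpha,\hat\xi)$ to minimize $\|\hat\Phi-\Phi(\hat\alpha,\hat\xi)\|$. By (7) and Jensen's inequality, $\mathbb E(\hat\alpha-\alpha)^2=O(N^{-1/d})$. Start the next epoch at $p=(\hat\alpha,1-\hat\alpha)$. By (4) with $u=x^*$, each epoch has expected regret at most
$$O\big(N^{-1/d}/\eta+\eta N\big)=O(N^{k/d}).$$
The sum over epochs is $O(T^{k/d})$.

**Lower bound.** Let $\delta=T^{-1/(2d)}$ and $\kappa=1/(\delta\sqrt T)\le1$. Take $\xi,\xi'$ attaining the minimum in (7). In $\theta_\alpha$, the adversary draws $\sigma$ with mean $\kappa(\alpha-x_{t,1})$. Independently, it draws a vertex of the cube with mean $\xi$. In $\theta_{\alpha'}$ it does the same with $\alpha'$ and $\xi'$.

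The regret in each round is $\kappa\|x_t-x^*\|^2/4$. Between the two games, the reward means differ by $O(\kappa\delta)$ and the coin means differ by $O(\delta^d)$. Both differences are $O(T^{-1/2})$, and all means lie in $[-3/4,3/4]$. Hence $\mathrm{KL}(\mathbb P\|\mathbb P')=O(1)$, and Lemma 6 gives
$$R_T(\theta_\alpha)+R_T(\theta_{\alpha+\delta})\ge c'\kappa T\delta^2=c'T^{k/d}$$
for large $T$, with $c'>0$ independent of $\alpha$.

If the regret were $o(T^{k/d})$ on every game, Lemma 7 would give an interval on which $R_T\le c'T^{k/d}/3$ for all large $T$. For large $T$ this interval contains a pair $\alpha,\alpha+\delta$, a contradiction. ∎
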